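\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,paralist}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Igood}{I_{good}}
\newcommand{\rfin}{r_{final}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Nn}{\mathcal{N}}

\title{Tight Tradeoffs for List-Decodable Linear Regression from Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data often arrives in small batches from many sources, most of which may be unreliable. Suppose that only an $\alpha$ fraction of the batches follow a common linear rule in $d$ dimensions, and that we seek a short list containing an approximation to it. For every integer $t\geq1$, we give an algorithm that uses $\tilde O((Cd)^t/\alpha)$ batches of size $n\geq Ct\alpha^{-1/t}$ and returns at most $2/\alpha$ candidates, one of which has error $O(\sigma\sqrt{t\alpha^{-1/t}/n})$ at noise level $\sigma$. It runs in time polynomial in the size of its input. It needs only four moments of the covariates, and every good batch may have its own covariate distribution. Previous algorithms for $n\ll1/\alpha$ needed a single isotropic distribution with sum-of-squares certificates for its higher moments. We also prove a matching lower bound: statistical query algorithms cannot improve the batch size or the error by more than a constant factor without the equivalent of $d^{\,t+1-o(1)}$ batches, even for Gaussian data.
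\end{abstract}

\section{Introduction}
List-decodable linear regression is the task of recovering a linear rule that governs only an $\alpha$ fraction of a data set, when the remainder is arbitrary. The remainder may imitate other linear rules, so the answer is allowed to be a list of about $1/\alpha$ candidates. When the examples arrive one at a time, the task appears to require time $d^{\mathrm{poly}(1/\alpha)}$ in $d$ dimensions \cite{kkk,ry,dkpps}. Das, Jain, Kong and Sen \cite{das} observed that it becomes tractable when the examples arrive in batches of size $\tilde\Omega(1/\alpha)$, each of which is either entirely good or arbitrary. We want to know exactly how much a batch of a given size is worth.

For an illustration, suppose that many clinics each report a few dozen patient records, with thousands of measurements per patient. No clinic can fit a model alone. A minority of them follow a protocol under which the outcome obeys a common linear rule, and we know nothing about the others. Even the reliable clinics serve different populations, so their measurements have different covariances, and may have heavy tails. How many records must each clinic supply, and how many clinics do we need?

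\subsection{Our contributions}
The strongest previous result for small batches is due to Diakonikolas, Kane, Karmalkar, Liu and Pittas \cite{dkklp}. They handle batches of size $\alpha^{-\theta}$, for any constant $\theta>0$, provided that the covariates are isotropic and have certifiably bounded moments of degree $\Theta(1/\theta)$. They attribute their improvement over \cite{das} to this stronger assumption, and their evidence of hardness applies only to batch sizes well below $\log(1/\alpha)$. This leaves two questions: whether higher moments are needed to go below batch size $1/\alpha$, and what the true tradeoff is for batch sizes between $\log(1/\alpha)$ and $1/\alpha$. We answer both. The tradeoff is governed by the thresholds
\[
N_t:=t\,\alpha^{-1/t},\qquad t=1,2,\ldots
\]
Specifically, we show that
\begin{compactitem}
\item {\em $\tilde O((Cd)^t/\alpha)$ batches of size $n\geq CN_t$ suffice for an efficient algorithm to reach error $O(\sigma\sqrt{N_t/n})$} (Theorem~\ref{thm:main}),
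\item {\em this needs only bounded fourth moments, for every $t$, and each good batch may have its own unknown, well-conditioned covariance,} and
\item {\em to beat this batch size or this error by more than a constant factor, a statistical query algorithm needs the equivalent of $d^{\,t+1-o(1)}$ batches} (Theorem~\ref{thm:sq}).
\end{compactitem}
For example, at batch size $\alpha^{-\theta}$ with $1/\theta$ not an integer, both bounds on the number of batches have exponent $\lceil1/\theta\rceil$ in $d$. The analysis of \cite{dkklp} gives an exponent of at least $48/\theta$. At the other end, $t\approx\log(1/\alpha)$ gives batch size $O(\log(1/\alpha))$ and error $O(\sigma\sqrt{\log(1/\alpha)/n})$, both of which are optimal even with unlimited data and time (Lemma~\ref{lem:it}). Table~\ref{tab} compares the algorithms.

\begin{table}[h]
\centering\small
\begin{tabular}{llllll}
\toprule
 & batch size & batches & error$/\sigma$ & list size & covariate moments\\
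\midrule
\cite{das} & $\tilde O(1/\alpha)$ & $\tilde O(d/\alpha^3)$ & $\tilde O(1/\sqrt{\alpha n})$ & $4/\alpha^2$ & four\\
\cite{dkklp} & $k^2Q^{2/k}\alpha^{-6/k}$ & $\tilde O\big(\frac{(kd)^{O(k)}}{\alpha}+\alpha^{-3}\big)$ & $kQ^{1/k}\alpha^{-3/k}/\sqrt n$ & $O(1/\alpha)$ & $\Theta(k)$, certified\\
here & $t\alpha^{-1/t}$ & $\tilde O((Cd)^t/\alpha)$ & $\sqrt t\,\alpha^{-1/(2t)}/\sqrt n$ & $2/\alpha$ & four\\
\bottomrule
\end{tabular}
\caption{Guarantees up to constant factors, with the number of batches given at the smallest batch size. $Q$ is the certified moment bound. The first two rows require all good batches to share one distribution.}\label{tab}
\end{table}

We use the contamination model of \cite{dkklp}, in which the bad batches come from an arbitrary distribution. Das et al.\ also allow the bad batches to depend on the good examples, and our analysis does not cover that case.

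\subsection{Related Work}
Our starting point is the algorithm of Calderon, Juba, Li, Li and Ruan \cite{clr} for a different task, {\em conditional linear regression}. They adapt the method of Charikar, Steinhardt and Valiant \cite{csv}, in which each data point chooses its own parameter vector from a shared ellipsoid of small trace. Their idea is to let {\em groups} of examples make these choices. The gradient noise of a group is then a small multiple of the radius of the search region, so the radius can be halved repeatedly. Their analysis needs the empirical covariances of the good groups to agree to within about $\sqrt\alpha$ or better. Juba and Liang \cite{jl} removed the need for similar covariances, using certifiable hypercontractivity and a number of examples per group that is polynomial in $d$.

Our groups are the batches, whose size does not grow with $d$ at all. We keep the per-group parameters, the shared ellipsoid and the shrinking radius, and make two changes.
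\begin{compactitem}
\item We place the ellipsoid in the space of order-$t$ tensors, and only let a batch choose directions on which $t$ disjoint blocks of its examples {\em agree}. To overfit, the batch must then correlate with the tensor product of $t$ independent noise vectors. The covariance of that product is the product of their covariances, so no higher moments enter.
\item We use the shared program only to choose descent directions. Each batch moves its own iterate along the gradient of its own loss, so the covariances of different batches are never compared.
\end{compactitem}

Several other ingredients come from earlier work. Kothari and Steinhardt \cite{ks} extended the program of \cite{csv} to higher-degree pseudo-expectations, for distributions with certifiable moments. Products of independent estimates within a batch are a standard device in the method of moments, e.g., \cite{jain}. The outer loop, which recenters at each candidate and then prunes the list, follows \cite{dkklp}. We prune by a median-of-means tournament \cite{lm}, and descend by the Frank--Wolfe method \cite{fw}. Our lower bound uses the hidden-direction construction of \cite{dks} and the correlation argument of \cite{fgrvx}. As in the lower bound for single examples \cite{dkpps}, we match moments conditionally on the labels, by duality. Here the moments have to be matched jointly in $n$ dimensions.

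Batches have also been studied for {\em mixtures of linear regressions}. Kong et al.\ \cite{kong} trade batch size against running time for Gaussian covariates, and Jain et al.\ \cite{jain} allow heavy-tailed covariates that vary between components. These works restrict what the remaining batches may contain, and do not apply when most batches are arbitrary.

\section{Preliminaries and Definitions}
An example is a pair $(x,y)\in\R^d\times\R$, and a {\em source} is a distribution over examples. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and we regard order-$t$ tensors as vectors in $\R^{d^t}$. Fix $\kappa\geq1$, $\sigma\geq0$ and $\alpha\in(0,1/2]$.

\begin{definition}[Admissible source]
A source is {\em admissible} for $w^*\in\R^d$ if the residual $\xi=y-\ip{w^*}{x}$ satisfies $\Ex[\xi x]=0$ and, for every unit vector $v$,
\[
\Ex\ip xv^2\geq1,\qquad \Ex\ip xv^4\leq\kappa^2,\qquad \Ex[\xi^2\ip xv^2]\leq\kappa\sigma^2 .
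\]
\end{definition}
The first two inequalities give $I\preceq\Ex[xx^\top]\preceq\kappa I$. Up to scaling, they are the usual assumptions of bounded condition number and $L_4$--$L_2$ hypercontractivity. The conditions on $\xi$ hold whenever $\Ex[\xi|x]=0$ and $\Ex[\xi^2|x]\leq\sigma^2$.

\begin{definition}[List-decodable regression from batches]
We receive independent batches of $n$ examples each. With probability $\alpha$ a batch is {\em good}: a source is drawn from an unknown distribution over sources admissible for $w^*$, and the batch consists of $n$ independent examples from that source. Otherwise, the batch is drawn from an arbitrary unknown distribution on $(\R^d\times\R)^n$. Given $\alpha,\kappa,\sigma$ and a bound $R\geq\|w^*\|$, we are to find a short list $\Uu$ whose {\em error} $\min_{u\in\Uu}\|u-w^*\|$ is small.
\end{definition}

Our main theorem is the following.

\begin{theorem}[List-regression from batches]\label{thm:main}
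There is a $C=(2\kappa)^{O(1)}$ such that the following holds for every integer $t\geq1$ and $\delta\in(0,1)$. Suppose that
\[
n\geq CN_t,\qquad \rfin\geq\sigma\sqrt{CN_t/n},\qquad\rfin>0,
\]
and let $T=\max\{1,\lceil\log_2(R/\rfin)\rceil\}$. Then Algorithm~\ref{alg:list} uses at most $(Cd)^t\alpha^{-1}T\log(2dT/\delta)$ batches, runs in time polynomial in the size of these batches, and returns a list of at most $2/\alpha$ vectors. With probability at least $1-\delta$, its error is at most $\rfin$.
\end{theorem}
The batch size does not depend on $d$ or $R$. When $\sigma=0$, any accuracy can be reached at logarithmic cost in the number of batches. As is customary, we do not track the rounding of iterates to finite precision.

A {\em statistical query (SQ) algorithm with tolerance $\tau$} accesses the data by choosing functions $f:(\R^d\times\R)^n\to[-1,1]$ of an entire batch, and receiving their expectations up to an adversarial error of $\tau$. Answering such a query from data takes about $\tau^{-2}$ batches, so $\tau^{-2}$ plays the role of the sample size.

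\begin{theorem}[Lower bound]\label{thm:sq}
Fix integers $t,n\geq1$ and reals $\alpha\leq100^{-t}$, $\varepsilon\in(0,1/2)$ and $\rho\in(0,1)$ with $\rho^2\leq N_t/(50n)$. Let $d$ be sufficiently large in terms of these. Consider instances with $\|w^*\|=\rho$ and a single source, in which $x\sim\Nn(0,I_d)$ and $\xi\sim\Nn(0,\sigma^2)$ are independent and $\sigma^2=1-\rho^2$. Suppose that an SQ algorithm with
\[
\tau^{-2}\leq d^{(1-2\varepsilon)(t+1)}
\]
achieves error at most $\rho/2$ with probability at least $1/2$ on all such instances. Then it makes $2^{\Omega(d^\varepsilon)}$ queries or returns a list of size $2^{\Omega(d^\varepsilon)}$.
\end{theorem}
If $n>N_t/50$, we may take $\rho^2=N_t/(50n)$, and the error must be $\Omega(\sigma\sqrt{N_t/n})$. If $n\leq N_t/50$, we may take $\rho$ arbitrarily close to $1$, and no fixed multiple of $\sigma$ is attainable. Together, the two theorems give the following.

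\begin{corollary}\label{cor}
Fix $\kappa\geq2$, and consider the task of achieving error $O(\sigma)$ with a list of size $O(1/\alpha)$, for sufficiently small fixed $\alpha$ as $d\to\infty$.
\begin{compactenum}
\item Let $n=\lceil\alpha^{-\theta}\rceil$, where $\theta\in(0,1)$ and $1/\theta$ is not an integer. Then $\tilde O(d^{\lceil1/\theta\rceil})$ batches and polynomial time suffice. SQ algorithms with polynomially many queries need $\tau^{-2}\geq d^{\lceil1/\theta\rceil-o(1)}$.
\item Let $n=\lceil C'\log(1/\alpha)\rceil$ for a sufficiently large constant $C'$. Then $d^{O(\log(1/\alpha))}$ batches and time suffice. SQ algorithms need the number of queries or $\tau^{-2}$ to be $d^{\Omega(\log(1/\alpha))}$.
\end{compactenum}
\end{corollary}
\begin{proof}
In the first case, let $t=\lceil1/\theta\rceil\geq2$. Then $1/t<\theta<1/(t-1)$, so $CN_t\leq n\leq N_{t-1}/50$ for small $\alpha$. Apply Theorem~\ref{thm:main} with $t$ and Theorem~\ref{thm:sq} with $t-1$. In the second case, $t=\lceil\ln(1/\alpha)\rceil$ has $N_t\leq et$, while $t=\lfloor c\ln(1/\alpha)\rfloor$ has $N_t\geq te^{1/c}\geq50n$ and $\alpha\leq100^{-t}$ for a small enough constant $c$.
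\end{proof}

\section{Choosing Directions from a Shared Ellipsoid}
Our algorithm treats each batch as a unit with its own parameter vector. A batch has far too few examples to estimate its gradient in $\R^d$, but it can choose well from a sufficiently restricted set of directions. In this section we show how the batches can jointly find such a set.

\subsection{Loss Functions}
For a good batch $b$ whose source has $\Ex[xx^\top]=\Sigma_b$, define the excess loss
\[
f_b(u)=\tfrac12(u-w^*)^\top\Sigma_b(u-w^*).
\]
It satisfies $I\preceq\nabla^2f_b\preceq\kappa I$, and its minimum is $f_b(w^*)=0$. A {\em block} is a subset of the examples in a batch. The {\em block gradient} at $u$ is the average of $(\ip ux-y)x$ over the block. As in \cite{clr}, its noise decreases with the distance to $w^*$.

\begin{lemma}\label{lem:grad}
For any fixed $u$, the gradient of a block of $n_0$ examples from a good batch $b$ has mean $\nabla f_b(u)$ and covariance at most $\frac{\kappa^2}{n_0}(\|u-w^*\|+\sigma)^2I$.
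\end{lemma}
\begin{proof}
We have $(\ip ux-y)x=\ip{u-w^*}{x}x-\xi x$, which has mean $\Sigma_b(u-w^*)$. Along any unit vector, the first term has $L_2$ norm at most $\kappa\|u-w^*\|$ by Cauchy--Schwarz, and the second has $L_2$ norm at most $\sqrt\kappa\,\sigma$. Averaging divides the covariance by $n_0$.
\end{proof}

\subsection{Main Optimization Algorithm}
Suppose that each of $m$ batches supplies $t$ vectors $g_{b,1},\ldots,g_{b,t}\in\R^d$. These will be rescaled negative gradients of disjoint blocks. We would like batch $b$ to pick a direction $u$ with $\ip{g_{b,1}}u$ large, among those on which its blocks agree to within $\gamma$. To express agreement, define for each sign vector $s=(s_2,\ldots,s_t)\in\{\pm1\}^{t-1}$ the polynomial
\[
\pi_{b,s}(u)=\prod_{j=2}^t\frac12\Big(1+\frac{s_j}{\gamma}\ip{g_{b,j}-g_{b,1}}{u}\Big).
\]
For $t=1$ there is just the constant polynomial $1$. Note that $\sum_s\pi_{b,s}=1$, and that every $\pi_{b,s}(u)$ is nonnegative if $|\ip{g_{b,j}-g_{b,1}}u|\leq\gamma$ for all $j$.

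We relax the choice of $u$ to the choice of a linear functional $L_b$ on polynomials in $u$ of degree at most $2t$, which we apply entrywise to vectors and matrices. Associated with $L_b$ are a vector and a $d^t\times(d+2)$ matrix,
\[
v_b=L_b(u),\qquad M_b=L_b\Big(u^{\otimes t}\,\big[\,1,\ \ip{g_{b,1}}u,\ u^\top\big]\Big).
\]

\begin{algorithm}[h]
\caption{Choosing directions}\label{alg:dir}
\begin{algorithmic}
\STATE {\bfseries Input:} vectors $g_{b,j}$ for $b\in[m]$ and $j\in[t]$; parameters $\beta,\gamma\in(0,1)$.
\STATE Set $\lambda\gets\beta\gamma/12$. Find a feasible solution, with value within $\lambda$ of the optimum, of
\begin{equation}\label{sdp}
\begin{aligned}
\underset{L_1,\ldots,L_m,Y}{\text{maximize}}\quad&\frac1m\sum_{b=1}^m\ip{g_{b,1}}{v_b}-\lambda\,\tr(Y)\\
\text{subject to, for all }b,\quad&M_bM_b^\top\preceq Y,\qquad L_b(1)=1,\qquad\|v_b\|\leq1,\qquad\ip{g_{b,1}}{v_b}\leq2,\\
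&L_b(q^2\pi_{b,s})\geq0\quad\text{for all $s$ and all $q$ of degree at most }\lceil t/2\rceil,\\
&|L_b(p)|\leq1\quad\text{for all monomials $p$ of degree at most }2t.
\end{aligned}
\end{equation}
\STATE {\bfseries Return} $v_1,\ldots,v_m$.
\end{algorithmic}
\end{algorithm}

By Schur complements, \eqref{sdp} is a semidefinite program of size polynomial in $m$ and $(2d)^t$. Evaluation at $u=0$, with $Y=0$, is feasible and has value $0$. The first term of the objective is at most $2$, so we may restrict the search to $\tr(Y)\leq3/\lambda$ without changing the optimum. The inequalities hold strictly if $Y=d^{-t}I$ and each $L_b$ is the average over a small ball around $0$. Hence the ellipsoid method finds the required solution in polynomial time. The cap $\ip{g_{b,1}}{v_b}\leq2$ is our only protection against bad batches; we never remove outliers.

\subsection{Analysis of Algorithm \ref{alg:dir}}
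The next theorem is deterministic. It says that most batches with well-behaved noise receive a direction that is nearly as good as any common direction $w$. The signals $\mu_b$ need not be related to one another.

\begin{theorem}\label{thm:dir}
Let $\|w\|\leq1$ and $S\subseteq[m]$. For $b\in S$, write $g_{b,j}=\mu_b+\zeta_{b,j}$ and $Z_b=\zeta_{b,1}\otimes\cdots\otimes\zeta_{b,t}$. Suppose that $\|\mu_b\|\leq1$ and $|\ip{\zeta_{b,j}}w|\leq\gamma/2$ for all $b\in S$ and $j\in[t]$, and that
\begin{equation}\label{spec}
\Big\|\sum_{b\in S}Z_bZ_b^\top\Big\|\leq\frac{\beta^2\gamma^{2t+3}}{144}\,m .
\end{equation}
Then, whatever the vectors outside $S$ are, the output of Algorithm~\ref{alg:dir} satisfies $\ip{\mu_b}{v_b}\geq\ip{\mu_b}w-6\gamma$ for all but at most $\beta m$ of the batches $b\in S$.
\end{theorem}

Lemma~\ref{lem:opt} bounds the optimization error, by the exchange argument of \cite{csv}.

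\begin{lemma}\label{lem:opt}
Under the hypotheses of Theorem~\ref{thm:dir}, $\tr(Y)\leq36/(\beta\gamma)$, and at most $\beta m/2$ batches $b\in S$ have $\ip{g_{b,1}}{v_b}<\ip{g_{b,1}}w-\gamma$.
\end{lemma}
\begin{proof}
The solution has value at least $-\lambda$, so $\lambda\,\tr(Y)\leq2+\lambda\leq3$. This is the first claim.

Suppose that $k$ batches of $S$ satisfy the stated inequality. Replace each of their functionals by evaluation at $w$, and replace $Y$ by $Y+5w^{\otimes t}(w^{\otimes t})^\top$. For these batches, $|\ip{g_{b,j}-g_{b,1}}w|\leq\gamma$ and $|\ip{g_{b,1}}w|\leq3/2$. Their new matrices satisfy
\[
M_bM_b^\top=\big(1+\ip{g_{b,1}}w^2+\|w\|^2\big)\,w^{\otimes t}(w^{\otimes t})^\top\preceq5\,w^{\otimes t}(w^{\otimes t})^\top .
\]
The new solution is therefore feasible. Its value exceeds the old one by at least $k\gamma/m-5\lambda$, and this can be at most $\lambda$. Thus $k\leq6\lambda m/\gamma=\beta m/2$.
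\end{proof}

Lemma~\ref{lem:prod} shows that a batch can only overfit its first block by overfitting the product of all its blocks.

\begin{lemma}\label{lem:prod}
For $b\in S$, if $Z_b^\top YZ_b\leq\gamma^{2t+2}/2$, then $\ip{\zeta_{b,1}}{v_b}\leq4\gamma$.
\end{lemma}
\begin{proof}
We drop the subscript $b$. Let $t'=2\lceil t/2\rceil$, let $h=\ip{\zeta_1}u$, and put
\[
H=L\Big(h^{t'-t}\prod_{j=1}^t\ip{\zeta_j}u\Big).
\]
We first bound $H$ from above. We have $H=Z^\top Ma$, where $a=(1,0,0)$ if $t$ is even and $a=(0,1,-\mu)$ if $t$ is odd. In both cases $\|a\|^2\leq2$. Hence $H^2\leq2Z^\top MM^\top Z\leq2Z^\top YZ\leq\gamma^{2t+2}$, and so $H\leq\gamma^{t+1}\leq\gamma^{t'}$.

We next bound $H$ from below. Let $p_j=\ip{g_j-g_1}u$. For $j\geq2$,
\[
\ip{\zeta_j}u=h+p_j=\sum_{s_j=\pm1}(h+s_j\gamma)\cdot\frac12\Big(1+\frac{s_jp_j}{\gamma}\Big).
\]
Multiplying these identities gives
\[
H=\sum_sL\big(P_s(h)\,\pi_s\big),\qquad\text{where }P_s(h)=h^{1+t'-t}\prod_{j=2}^t(h+s_j\gamma).
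\]
Each $P_s$ is monic of even degree $t'$, with all roots in $[-\gamma,\gamma]$. We claim that
\begin{equation}\label{uni}
P_s(h)\geq(2\gamma)^{t'-1}(h-3\gamma)\qquad\text{for all }h\in\R .
\end{equation}
If $h\leq-\gamma$ or $\gamma\leq h\leq3\gamma$, the left side is nonnegative and the right side is nonpositive. If $|h|\leq\gamma$, the left side is at least $-(2\gamma)^{t'}$ and the right side is at most $-(2\gamma)^{t'}$. If $h\geq3\gamma$, the left side is at least $(h-\gamma)^{t'}\geq(2\gamma)^{t'-1}(h-\gamma)$. This proves \eqref{uni}.

A nonnegative univariate polynomial of degree $t'$ is a sum of squares of polynomials of degree at most $t'/2$, and $h$ is linear in $u$. The constraints of \eqref{sdp} thus allow us to multiply \eqref{uni} by $\pi_s$ and apply $L$. Summing over $s$ and using $\sum_s\pi_s=1$, we obtain $H\geq(2\gamma)^{t'-1}(L(h)-3\gamma)$. Together with $H\leq\gamma^{t'}$, this gives $\ip{\zeta_1}v=L(h)\leq4\gamma$.
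\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Since $Y\succeq0$, Lemma~\ref{lem:opt} and \eqref{spec} give
\[
\sum_{b\in S}Z_b^\top YZ_b\leq\tr(Y)\Big\|\sum_{b\in S}Z_bZ_b^\top\Big\|\leq\frac{\beta\gamma^{2t+2}}4\,m .
\]
So the hypothesis of Lemma~\ref{lem:prod} fails for at most $\beta m/2$ batches of $S$. Lemma~\ref{lem:opt} excludes at most $\beta m/2$ more. For the rest,
\[
\ip{\mu_b}{v_b}=\ip{g_{b,1}}{v_b}-\ip{\zeta_{b,1}}{v_b}\geq\ip{g_{b,1}}w-5\gamma\geq\ip{\mu_b}w-6\gamma.\qedhere
\]
\end{proof}

\section{List-regression Algorithm}
We maintain a list of at most $2/\alpha$ centers, one of which is within distance $r$ of $w^*$. In each round, the batches descend from each center using Algorithm~\ref{alg:dir}, and we cluster the points at which they arrive. This gives a more accurate but longer list. Fresh batches then vote on the candidates, and clustering the votes restores the list size, with $r$ halved. We use the parameters
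\begin{gather*}
\gamma=\frac1{2\cdot10^6\kappa^3},\qquad K=\Big\lceil\frac1\gamma\ln\frac1\gamma\Big\rceil,\qquad\beta=\frac{\alpha2^{-t}}{8K},\qquad C_1=\frac{4\cdot10^6K^3}{\gamma^5},\\
\Gamma=(256K^2d)^t,\qquad m=\Big\lceil\frac\Gamma\alpha\ln\frac{5Kd^tT}\delta\Big\rceil,\qquad J=\Big\lceil8\ln\frac{80\cdot2^t}{\alpha^2}\Big\rceil .
\end{gather*}
Note that $\gamma$, $K$ and $C_1$ depend only on $\kappa$.

\subsection{Descent, clustering, and voting}
Algorithm~\ref{alg:desc} runs one Frank--Wolfe iteration sequence per batch, in the ball of radius $r$ around a center $c$. Each step uses $t$ new blocks.

\begin{algorithm}[h]
\caption{Descent}\label{alg:desc}
\begin{algorithmic}
\STATE {\bfseries Input:} $m$ batches, center $c$, radius $r$.
\STATE In each batch, form disjoint blocks $(k,j)$ for $0\leq k<K$ and $j\in[t]$, each of size $\lfloor n/(Kt)\rfloor$.
\STATE Initialize $u_b^{(0)}\gets c$ for all $b$.
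\FOR{$k=0$ {\bfseries to} $K-1$}
\STATE $g_{b,j}\gets-\frac1{2\kappa r}\cdot\big(\text{gradient of block $(k,j)$ of batch $b$ at }u_b^{(k)}\big)$ for all $b,j$.
\STATE Let $v_1,\ldots,v_m$ be the output of Algorithm~\ref{alg:dir} on these vectors.
\STATE $u_b^{(k+1)}\gets(1-\gamma)u_b^{(k)}+\gamma(c+rv_b)$ for all $b$.
\ENDFOR
\STATE {\bfseries Return} $u_1^{(K)},\ldots,u_m^{(K)}$.
\end{algorithmic}
\end{algorithm}

Given a multiset of points, a radius $a$ and a count $\nu>0$, call one of the points {\em dense} if at least $\nu$ of the points are within distance $2a$ of it. The procedure $\textsc{Cluster}(a,\nu)$ greedily selects a maximal set of dense points with pairwise distances greater than $4a$.

\begin{lemma}[c.f.\ \cite{csv,clr}]\label{lem:cluster}
On at most $m$ points, $\textsc{Cluster}(a,\nu)$ returns at most $m/\nu$ points. If at least $\nu$ input points are within $a$ of $w^*$, then some returned point is within $5a$ of $w^*$.
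\end{lemma}
\begin{proof}
The balls of radius $2a$ around the returned points are disjoint, and each holds at least $\nu$ points. In the second claim, any input point within $a$ of $w^*$ is dense, so by maximality it is within $4a$ of a returned point.
\end{proof}

To {\em vote} on a list $\Ww$ at radius $r$, a batch forms $J$ disjoint blocks of size $\lfloor n/J\rfloor$. For $p,q\in\Ww$, we say that $p$ {\em beats} $q$ if more than half of the block gradients at $(p+q)/2$ have positive inner product with $q-p$. Two candidates cannot beat each other. The batch votes for any $p\in\Ww$ that beats every $q\in\Ww$ with $\|q-p\|\geq2r/25$. It abstains if there is no such $p$.

\begin{algorithm}[h]
\caption{List-regression from batches}\label{alg:list}
\begin{algorithmic}
\STATE Initialize $\Uu\gets\{0\}$ and $r\gets R$.
\WHILE{$r>\rfin$}
\STATE Draw $m$ fresh batches, and set $\Ww\gets\emptyset$.
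\FOR{$c\in\Uu$}
\STATE Run Algorithm~\ref{alg:desc} on these batches with center $c$ and radius $r$.
\STATE Apply $\textsc{Cluster}\big(r/(250\kappa),\,2^{-t}\alpha m/4\big)$ to its output, and add the result to $\Ww$.
\ENDFOR
\STATE Draw $m$ more fresh batches, and let each vote on $\Ww$ at radius $r$.
\STATE Let $\Uu$ be the result of $\textsc{Cluster}(r/10,\,\alpha m/2)$ on the votes, and set $r\gets r/2$.
\ENDWHILE
\STATE {\bfseries Return} $\Uu$.
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:cluster}, we always have $|\Uu|\leq2/\alpha$ and $|\Ww|\leq8\cdot2^t/\alpha^2$.

\subsection{Analysis of Algorithm \ref{alg:list}}
The main step is the following guarantee for one round.

\begin{theorem}\label{thm:round}
Suppose that at the start of a round some $c\in\Uu$ has $\|c-w^*\|\leq r$, and that
\begin{equation}\label{size}
n\geq C_1\big(1+\sigma^2/r^2\big)N_t .
\end{equation}
Then, with probability at least $1-\delta/T$ over the batches of this round, the new list has error at most $r/2$.
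\end{theorem}

\subsubsection{Descent from the Correct Center}
We use the matrix Chernoff bound \cite{tropp} in the following form. If $X_i$ are independent positive semidefinite $D\times D$ matrices with $\|X_i\|\leq B$, and $z\geq2e\|\sum_i\Ex X_i\|$, then $\Pr[\|\sum_iX_i\|\geq z]\leq D\,2^{-z/B}$.

\begin{lemma}\label{lem:desc}
Suppose that $\|c-w^*\|\leq r$ and that \eqref{size} holds. With probability at least $1-4Kd^te^{-\alpha m/\Gamma}$, at least $2^{-t}\alpha m/4$ of the outputs of Algorithm~\ref{alg:desc} are within $r/(250\kappa)$ of $w^*$.
\end{lemma}
\begin{proof}
Let $\Igood$ be the set of good batches. Except with probability $2e^{-\alpha m/8}$, we have $\alpha m/2\leq|\Igood|\leq2\alpha m$. Condition on such an $\Igood$, on the sources of the good batches, and on the contents of the bad batches. Let $w=(w^*-c)/r$, so that $\|w\|\leq1$. All iterates lie within $r$ of $c$, and hence within $2r$ of $w^*$.

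{\em Noise in one step.} Fix a step $k$, and condition also on the blocks used in earlier steps. This determines all the iterates $u_b^{(k)}$. For $b\in\Igood$, let
\[
\mu_b=-\frac{\nabla f_b(u_b^{(k)})}{2\kappa r},\qquad\zeta_{b,j}=g_{b,j}-\mu_b .
\]
Then $\|\mu_b\|\leq1$, and the vectors $\zeta_{b,j}$ are independent with mean zero. Each block has at least $n/(2Kt)$ examples. So by Lemma~\ref{lem:grad} and \eqref{size}, their covariances have norm at most
\[
\Big(1+\frac\sigma{2r}\Big)^2\frac{2Kt}n\leq\frac{4K\alpha^{1/t}}{C_1}=\frac{\gamma^5\alpha^{1/t}}{10^6K^2}=:\eta^2 .
\]
Call $b\in\Igood$ {\em typical} at this step if $|\ip{\zeta_{b,j}}w|\leq\gamma/2$ and $\|\zeta_{b,j}\|^2\leq8Kd\eta^2$ for all $j\in[t]$. By the inequalities of Chebyshev and Markov, a given $j$ violates these conditions with probability at most $4\eta^2/\gamma^2+1/(8K)\leq1/(4K)$. Thus the good batches are typical independently, each with probability at least $p_0=(1-\frac1{4K})^t$.

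Since the blocks are independent, $Z_b=\zeta_{b,1}\otimes\cdots\otimes\zeta_{b,t}$ satisfies
\[
\Ex[Z_bZ_b^\top]=\bigotimes_{j=1}^t\Ex[\zeta_{b,j}\zeta_{b,j}^\top]\preceq\eta^{2t}I .
\]
The matrices $Z_bZ_b^\top\mathbf 1[b\text{ typical}]$ are independent and have norm at most $(8Kd)^t\eta^{2t}$. The sum of their expectations is at most $2\alpha m\eta^{2t}I$. By the matrix Chernoff bound, except with probability $d^t2^{-12\alpha m/(8Kd)^t}\leq d^te^{-\alpha m/\Gamma}$,
\begin{equation}\label{typ}
\Big\|\sum_{b\text{ typical}}Z_bZ_b^\top\Big\|\leq12\alpha m\eta^{2t}=\frac{12\alpha^2\gamma^{5t}}{(10^6K^2)^t}\,m\leq\frac{\alpha^2\gamma^{2t+3}}{9216\cdot4^tK^2}\,m=\frac{\beta^2\gamma^{2t+3}}{144}\,m .
\end{equation}

{\em Batches that succeed at every step.} Let $S_0=\Igood$. Let $S_{k+1}$ consist of those $b\in S_k$ for which $\ip{\mu_b}{v_b}\geq\ip{\mu_b}w-6\gamma$ at step $k$. The set $S_k$ is determined before step $k$. By Hoeffding's inequality, at least $p_0|S_k|-\beta m$ of its members are typical at step $k$, except with probability $e^{-\beta^2m/\alpha}\leq e^{-\alpha m/\Gamma}$. By \eqref{typ}, these members satisfy the hypotheses of Theorem~\ref{thm:dir}. Therefore $|S_{k+1}|\geq p_0|S_k|-2\beta m$.

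The failure probabilities so far sum to at most $4Kd^te^{-\alpha m/\Gamma}$ over all $K$ steps. Outside these events, since $p_0^K\geq(3/4)^t\geq2^{-t}$,
\[
|S_K|\geq2^{-t}\alpha m/2-2K\beta m=2^{-t}\alpha m/4 .
\]

{\em Progress.} Let $b\in S_K$, and write $u=u_b^{(k)}$. By convexity and the definition of $S_{k+1}$,
\[
\ip{\nabla f_b(u)}{c+rv_b-u}=\ip{\nabla f_b(u)}{w^*-u}+2\kappa r^2\ip{\mu_b}{w-v_b}\leq-f_b(u)+12\kappa\gamma r^2 .
\]
The step has length at most $2\gamma r$, and $\nabla^2f_b\preceq\kappa I$, so
\[
f_b(u_b^{(k+1)})\leq(1-\gamma)f_b(u_b^{(k)})+14\kappa\gamma^2r^2 .
\]
As $f_b(c)\leq\kappa r^2/2$ and $(1-\gamma)^K\leq\gamma$, it follows that $f_b(u_b^{(K)})\leq15\kappa\gamma r^2$. Finally, $\nabla^2f_b\succeq I$ gives $\|u_b^{(K)}-w^*\|^2\leq30\kappa\gamma r^2\leq(r/(250\kappa))^2$.
\end{proof}

\paragraph{Key Observation}
With heavy tails, we cannot expect all the blocks of a batch to agree, and the lemma only retains about a $2^{-t}$ fraction of the good batches. We can afford this because the required batch size depends on the $t$th root of the retained fraction. The loss costs a constant factor in $n$, and the voting step removes its effect on the list size.

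\subsubsection{Accuracy of the Votes}
\begin{lemma}\label{lem:vote}
Suppose that \eqref{size} holds, that $|\Ww|\leq8\cdot2^t/\alpha^2$, and that some $p\in\Ww$ has $\|p-w^*\|\leq r/(50\kappa)$. Then, with probability at least $9/10$, a fresh good batch votes for a point within $r/10$ of $w^*$.
\end{lemma}
\begin{proof}
Let $q\in\Ww$ have $\Delta:=\|q-p\|\geq2r/25$, and let $z=(p+q)/2$. Then $\|\nabla f_b(p)\|\leq r/50\leq\Delta/4$, so
\[
\ip{\nabla f_b(z)}{q-p}=\ip{\nabla f_b(z)-\nabla f_b(p)}{q-p}+\ip{\nabla f_b(p)}{q-p}\geq\frac{\Delta^2}2-\frac{\Delta^2}4=\frac{\Delta^2}4 .
\]
Also $\|z-w^*\|\leq\Delta$. Since $N_t\geq\max\{t,\ln(1/\alpha)\}$, we have $J\leq60N_t$, and so each block has $n_0\geq C_1(1+\sigma^2/r^2)/120$ examples. By Lemma~\ref{lem:grad} and Chebyshev's inequality, a block gradient at $z$ has nonpositive inner product with $q-p$ with probability at most
\[
\frac{16\kappa^2(1+\sigma/\Delta)^2}{n_0}\leq\frac{16\cdot158\cdot120\,\kappa^2}{C_1}\leq\frac14 .
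\]
By Hoeffding's inequality, $p$ fails to beat $q$ with probability at most $e^{-J/8}\leq1/(10|\Ww|)$.

So with probability at least $9/10$, $p$ beats every such $q$. Then the batch does not abstain, and it cannot vote for any such $q$. Its vote is within $2r/25$ of $p$, and hence within $r/10$ of $w^*$.
\end{proof}

\subsubsection{Proof of the Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:round}]
The center $c$ is determined by earlier rounds, so Lemma~\ref{lem:desc} applies to it. When the conclusion of that lemma holds, Lemma~\ref{lem:cluster} shows that $\Ww$ contains a point within $r/(50\kappa)$ of $w^*$. Condition on such a $\Ww$. By Lemma~\ref{lem:vote}, each voting batch independently votes within $r/10$ of $w^*$ with probability at least $0.9\alpha$. By the Chernoff bound, there are at least $\alpha m/2$ such votes, except with probability $e^{-\alpha m/12}$. Lemma~\ref{lem:cluster} then gives a new center within $r/2$ of $w^*$. The total failure probability is at most $5Kd^te^{-\alpha m/\Gamma}\leq\delta/T$.
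\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C\geq2C_1$. Every round has $r>\rfin$, so both $C_1N_t$ and $C_1N_t\sigma^2/r^2$ are at most $n/2$, and \eqref{size} holds. Initially the list has error at most $R$, and there are at most $T$ rounds. By Theorem~\ref{thm:round} and a union bound, the final error is at most $\rfin$ with probability at least $1-\delta$.

The algorithm uses at most $2mT$ batches, which is within the stated bound for a suitable $C=(2\kappa)^{O(1)}$. It solves at most $2KT/\alpha$ programs of the form \eqref{sdp}. Since $m\geq(2d)^t$ and $m\geq K/\alpha$, the running time is polynomial in the size of the batches.
\end{proof}

We remark that the proof used only three properties of the losses: they share the minimizer $w^*$, they satisfy $I\preceq\nabla^2f_b\preceq\kappa I$, and their block gradients satisfy the conclusion of Lemma~\ref{lem:grad}. Theorem~\ref{thm:main} therefore holds for any losses with these properties. One example is mean estimation from batches whose sources have a common mean and covariance at most $\sigma^2I$.

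\section{Lower Bounds}
Let $X\in\R^{n\times d}$ and $y\in\R^n$ now denote the covariates and labels of a whole batch, and let $\phi=\Nn(0,I_n)$. In the setting of Theorem~\ref{thm:sq}, write $w^*=\rho v$ for a unit vector $v$, and put $z=Xv$. In a good batch, $y\sim\phi$, and the conditional law of $z$ given $y$ is
\[
P_y=\Nn\big(\rho y,(1-\rho^2)I_n\big).
\]
The part of $X$ orthogonal to $v$ is standard Gaussian and independent of $(z,y)$. We will choose the bad batches so that, given $y$, the first $2t+1$ moments of $z$ are those of $\phi$.

Let $h_a$, for $a\in\mathbb N^n$, be the orthonormal Hermite polynomials for $\phi$. We use two standard facts \cite{od}. First, if $z,z'$ are standard Gaussian vectors with coordinatewise correlation $\varrho$, then $\Ex[h_a(z)|z']=\varrho^{|a|}h_a(z')$. Second, a polynomial $p$ of degree $k$ satisfies $\|p\|_{L_4(\phi)}\leq3^{k/2}\|p\|_{L_2(\phi)}$. By H\"older's inequality, the latter implies
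\begin{equation}\label{hyp}
\|p\|_{L_2(\phi)}\leq3^k\|p\|_{L_1(\phi)} .
\end{equation}

\subsection{Matching the Moments of a Batch}
\begin{lemma}\label{lem:match}
Under the hypotheses of Theorem~\ref{thm:sq}, there is a probability distribution $A$ on pairs $(z,y)\in\R^n\times\R^n$ such that
\begin{compactenum}
\item $A(dz,dy)\geq\alpha\,P_y(dz)\,\phi(dy)$,
\item given $y$, the vector $z$ has a density $F_y$ with respect to $\phi$, and $\int h_aF_y\,d\phi=0$ for $1\leq|a|\leq2t+1$, and
\item $\chi:=\Ex_{y\sim A}\|F_y\|_{L_2(\phi)}^2$ is finite.
\end{compactenum}
\end{lemma}
\begin{proof}
The {\em moment vector} of a measure $\nu$ on $\R^n$ is $(\int h_a\,d\nu)_{|a|\leq2t+1}$. The moment vector of $\phi$ is the coordinate vector $e_0$. That of $P_y$ has entries $\rho^{|a|}h_a(y)$. We split it as $(\psi(y),\psi'(y))$, where $\psi$ holds the entries with $|a|\leq2t$ and $\psi'$ holds those with $|a|=2t+1$. Let $B=\Ex_{y\sim\phi}\|\psi'(y)\|$, which is positive and finite, and define
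\[
\mathcal K=\big\{e_0-(\psi,\psi'):\ \|\psi\|\leq9^{-t}/2,\ \|\psi'\|\leq B\big\}.
\]

Let $\mathcal C$ be the convex cone of moment vectors of nonnegative measures having a bounded density with respect to $\phi$. We claim that $\mathcal K$ lies in the interior of $\mathcal C$. Suppose that $k\in\mathcal K$ does not. A separating hyperplane gives a nonzero polynomial $p=\sum_{|a|\leq2t+1}\hat p_ah_a$ such that $\ip{\hat p}{\cdot}\geq0$ on $\mathcal C$ and $\ip{\hat p}k\leq0$. The first condition forces $p\geq0$ on $\R^n$. Thus $p$ has even degree, which is at most $2t$. But then \eqref{hyp} gives
\[
\ip{\hat p}k\geq\|p\|_{L_1(\phi)}-\tfrac12\,9^{-t}\|p\|_{L_2(\phi)}\geq\tfrac12\|p\|_{L_1(\phi)}>0,
\]
a contradiction.

As $\mathcal K$ is compact, it is covered by finitely many closed cubes contained in $\mathcal C$, and so it lies in the convex hull of finitely many points of $\mathcal C$. Hence there is a finite $B'$ such that every point of $\mathcal K$ is the moment vector of a nonnegative measure with density at most $B'$. We can select this measure measurably, by using the convex combination whose coefficients have the least Euclidean norm.

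Now put $\Lambda(y)=2\cdot9^t\|\psi(y)\|+\|\psi'(y)\|/B$, which is at least $1$. The point $e_0-(\psi(y),\psi'(y))/\Lambda(y)$ belongs to $\mathcal K$. Let $\nu_y$ be the measure selected for it. Then $P_y+\Lambda(y)\nu_y$ has moment vector $\Lambda(y)e_0$.

We next bound $\bar\Lambda=\Ex_{y\sim\phi}\Lambda(y)$. With $\omega=\rho^2n+2t\geq2t$,
\[
\Ex\|\psi(y)\|^2=\sum_{j=0}^{2t}\binom{n+j-1}j\rho^{2j}\leq\sum_{j=0}^{2t}\frac{\omega^j}{j!}\leq\Big(\frac{e\omega}{2t}\Big)^{2t}.
\]
Using $2(9e)^t+1\leq50^t$, then $\rho^2n\leq t\alpha^{-1/t}/50$ and $\alpha^{-1/t}\geq100$, we obtain
\[
\bar\Lambda\leq2\Big(\frac{9e\omega}{2t}\Big)^t+1\leq\Big(\frac{50\,\omega}{2t}\Big)^t=\Big(50+\frac{25\rho^2n}t\Big)^t\leq\frac1\alpha .
\]
We may therefore define the probability distribution
\[
A(dz,dy)=\Big(\alpha P_y+\alpha\Lambda(y)\nu_y+(1-\alpha\bar\Lambda)\phi\Big)(dz)\;\phi(dy).
\]
Property 1 is immediate. The measure in parentheses has moment vector $W(y)e_0$, where $W(y)=\alpha\Lambda(y)+1-\alpha\bar\Lambda$ is the density of $y$ under $A$ with respect to $\phi$. This gives property 2. Finally, $F_y\leq\frac{\alpha}{W(y)}\frac{dP_y}{d\phi}+B'+1$ and $W(y)\geq\alpha$, so
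\[
\chi\leq2\,\Ex_{y\sim\phi}\Big\|\frac{dP_y}{d\phi}\Big\|_{L_2(\phi)}^2+2(B'+1)^2=2\sum_a\rho^{2|a|}+2(B'+1)^2=\frac2{(1-\rho^2)^n}+2(B'+1)^2.\qedhere
\]
\end{proof}

\subsection{The Statistical Query Bound}
\begin{proof}[Proof of Theorem~\ref{thm:sq}]
For a unit vector $v\in\R^d$, define a batch distribution $D_v$ as follows. Draw $(z,y)\sim A$ and an independent standard Gaussian matrix $G$, and set $X=zv^\top+G(I-vv^\top)$. By property 1 of Lemma~\ref{lem:match}, $D_v$ dominates $\alpha$ times the law of a good batch for $w^*=\rho v$. It is thus a valid instance. Let $D_0$ be the distribution in which $y$ has its marginal under $A$, and $X$ is an independent standard Gaussian matrix.

The density of $D_v$ with respect to $D_0$ is $F_y(Xv)$. Put $\Phi_v=F_y(Xv)-1$. Under $D_0$, the vectors $Xv$ and $Xv'$ have coordinatewise correlation $\ip v{v'}$. Expanding $F_y=\sum_a\hat F_y(a)h_a$ and using properties 2 and 3,
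\begin{equation}\label{corr}
\big|\Ex_{D_0}[\Phi_v\Phi_{v'}]\big|=\Big|\Ex_{y\sim A}\sum_{|a|\geq2t+2}\hat F_y(a)^2\ip v{v'}^{|a|}\Big|\leq\chi\,|\ip v{v'}|^{2t+2}.
\end{equation}
Note that $\chi$ does not depend on $d$.

By Hoeffding's inequality for random vectors in $\{\pm d^{-1/2}\}^d$, there is a set $V$ of $\lfloor e^{d^\varepsilon/5}\rfloor$ unit vectors with $|\ip v{v'}|\leq d^{-(1-\varepsilon)/2}$ for all distinct $v,v'\in V$. For these pairs and large $d$, \eqref{corr} is at most $\chi d^{-(1-\varepsilon)(t+1)}\leq\tau^2/2$.

Fix a query $f$, and let $V_f$ be the set of $v\in V$ with $\Ex_{D_v}f-\Ex_{D_0}f>\tau$. By Cauchy--Schwarz,
\[
\tau^2|V_f|^2\leq\Ex_{D_0}\Big[\Big(\sum_{v\in V_f}\Phi_v\Big)^2\Big]\leq\chi|V_f|+\frac{\tau^2}2|V_f|^2,
\]
so $|V_f|\leq2\chi/\tau^2$. The same holds for $-f$. Thus $\Ex_{D_0}f$ is a permitted answer for all but $4\chi/\tau^2$ of the vectors $v\in V$.

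Let the oracle give this answer whenever it is permitted. Fix the algorithm's random choices, and suppose that it makes at most $q$ queries and returns at most $\ell$ vectors. For all but $4\chi q/\tau^2$ of the vectors $v$, it receives the same answers and returns the same list. The targets $\rho v$ are more than $\rho$ apart, so this list has error at most $\rho/2$ for at most $\ell$ of them. Averaging over $v\in V$ and the random choices gives $4\chi q/\tau^2+\ell\geq|V|/2$. Since $\chi/\tau^2$ is at most polynomial in $d$, the theorem follows.
\end{proof}

\subsection{Limits with Unbounded Resources}
The smallest of the thresholds $N_t$ is $\Theta(\log(1/\alpha))$. No amount of data or time can improve on it. The first part below is the hypercube example of \cite{kkk}, applied to batches.

\begin{lemma}\label{lem:it}
Let $\kappa=2$, and consider any procedure that succeeds with probability at least $1/2$ on every instance.
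\begin{compactenum}
\item If $n\leq\log_2(1/\alpha)$, then error $1/2$ requires a list of size $d/2$, even for $\sigma=0$ and $\|w^*\|=1$.
\item If $\sigma>0$ and $d\geq k=\lfloor\alpha^{-4}\rfloor$, then error $\frac\sigma2\sqrt{\ln(1/\alpha)/(7n)}$ requires a list of size $k/2$.
\end{compactenum}
\end{lemma}
\begin{proof}
Let $x$ be uniform on $\{\pm1\}^d$, and let $D_i$ be the law of a good batch for $w^*=\rho e_i$. Suppose that $D_i$ has density $\Psi_i$ with respect to some distribution $D_0$, and that $\Ex_{D_0}\max_i\Psi_i\leq1/\alpha$. Then a single probability distribution dominates every $\alpha D_i$, and it is a valid instance for all of these targets at once. A vector is within $\rho/2$ of at most one target. So to achieve error $\rho/2$, the expected list size must be at least half the number of targets.

For the first part, take $\rho=1$ and $i\in[d]$, and let $D_0$ have independent uniform $\pm1$ labels. Then $\Psi_i\leq2^n\leq1/\alpha$.

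For the second part, take $i\in[k]$, Gaussian noise, and $\rho=a\sigma/\sqrt n$ with $a^2=\ln(1/\alpha)/7$. Let $D_0$ have independent $\Nn(0,\sigma^2)$ labels. Under $D_0$, each $\Psi_i$ is distributed as $e^{ag-a^2/2}$ for a standard normal $g$. Hence $\Ex\max_i\Psi_i\leq(k\,\Ex\Psi_1^8)^{1/8}=k^{1/8}e^{7a^2/2}\leq1/\alpha$.
\end{proof}

\section{Directions for future work}
We have given algorithms for list-decodable regression from batches whose batch size, error and sample exponent match statistical query lower bounds, using only four moments of the covariates. The main restriction is that the bad batches are independent of the good examples. We used this to ensure that each iterate is independent of the blocks on which its gradient is evaluated. It would be interesting to obtain the same exponent against an adversary who first inspects the good batches.

Our lower bound is for statistical query algorithms, and it fixes $\alpha$ and $n$ while $d$ grows, because Lemma~\ref{lem:match} bounds $\chi$ by compactness. An explicit bound would allow $1/\alpha$ to grow with $d$ at a stated rate. We have also made no effort to optimize the dependence on $\kappa$, and our constants are far too large for practice.

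Finally, the lower bound uses bad batches whose examples are dependent. It does not address data in which every batch, good or bad, consists of independent examples from some source. The right tradeoff in that setting, with arbitrarily many arbitrary sources, remains to be determined.

\end{document}
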